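\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Online Vector Quantization at the Minimax Rate\\ and Application to Zero-Delay Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of learning a $k$-point codebook for data in the unit ball of $\mathbb{R}^d$ under squared error. For every fixed $d\ge2$, the minimax regret of online $k$-means over $T$ rounds is $\Theta(k^{1/2-2/d}\sqrt T)$, and the minimax excess distortion from $T$ samples is $\Theta(k^{1/2-2/d}/\sqrt T)$. The latter closes the gap left by Bartlett, Linder and Lugosi in 1998. We then give an experts algorithm that caches two experts, for which the cost of loading a new expert enters the regret only additively. We apply it to zero-delay coding of individual sequences. Against $N$ codebooks the minimax redundancy is $\Theta(\min\{T,\sqrt{T\log N}+\log^2N/\log k\})$. Against all vector quantizers, at long horizons, it matches the online regret up to the square root of a logarithm.
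\end{abstract}

\section{Introduction}

Vector quantization, also known as $k$-means clustering, is a basic problem of unsupervised learning. A learner chooses a codebook of $k$ points, and every data point is charged its squared distance to the nearest codeword. Performance is measured against the best codebook, either for the distribution that generated the data or for the data sequence in hindsight.

For $T$ independent samples from the unit ball of $\mathbb R^d$, Bartlett, Linder and Lugosi \cite{BLL98} proved that the minimax excess distortion lies, up to constants and for large $T$, between
\[
\sqrt{k^{1-4/d}/T}\qquad\text{and}\qquad\sqrt{d\,k^{1-2/d}\log T/T}.
\]
The exponent of $k$ was left undetermined. For $d=3$ these bounds do not even say whether the problem becomes harder or easier as $k$ grows. The later dimension-free bound $\tilde\cO(\sqrt{k/T})$ \cite{FMN16} is nearly tight when $d\ge\log k$, but to our knowledge the gap in fixed dimension has remained open. For the online problem, the known regret bound is $\tilde\cO(\sqrt{kT})$ \cite{CGKR21}.

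Online quantization is not yet a method of compression, because the decoder does not see the data and cannot run the learner. In \emph{zero-delay coding} \cite{LL01,WM02}, each change of codebook must be described over the same channel that carries the data. Gy\"orgy and Neu \cite{GN14} obtained redundancy $\cO(\sqrt{T\log T})$ against a fixed finite class of codes by using a learner that rarely switches. Their bound multiplies the number of switches by the description length of a code, which is large for vector quantizers.

We find the correct exponent of $k$, and show that the same exponent governs the statistical, online and zero-delay problems.

\subsection{Summary of Results}

\begin{table}[h!]
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Framework & Previous upper bound & This work\\ \hline
Statistical design & $k^{1/2-1/d}\sqrt{\log T/T}$ \cite{BLL98} & $\Theta(k^{1/2-2/d}/\sqrt T)$\\ \hline
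Online $k$-means & $\tilde\cO(\sqrt{kT})$ \cite{CGKR21} & $\Theta(k^{1/2-2/d}\sqrt T)$\\ \hline
Zero delay, $N$ codebooks & $\sqrt{T\log N\,(1+\log_k NT)}$ \cite{GN14} & $\Theta\big(\sqrt{T\log N}+\frac{\log^2N}{\log k}\big)$\\ \hline
Zero delay, all codebooks & $\tilde\cO(k\sqrt T)$ (\cite{GN14} on a grid) & $\tilde\Theta(k^{1/2-2/d}\sqrt T)$\\ \hline
\end{tabular}
\end{center}
\caption{Minimax rates for fixed $d\ge2$ and sufficiently large $T$. The theorems give the exact ranges. The lower bound in the first row is from \cite{BLL98}. A tilde hides logarithmic factors.}
\end{table}

The first two rows rest on a geometric fact. The loss of an optimal codebook has mean $\cO(k^{-2/d})$, and the upper bound of \cite{BLL98} controls its second moment by this mean. We show that the second moment is $\cO(k^{-4/d})$ for every distribution, even though the loss itself can be of order one.

The last two rows need a new algorithm for prediction with $N$ experts. If every change of expert costs $\lambda\ge1$, the minimax sum of regret and costs is of order $\sqrt{\lambda T\log N}$ for large $T$ \cite{GVW10,AT18}. We show that \emph{if the player may keep one more expert on standby, and exchange the two at unit cost, then this sum drops to $\cO(\sqrt{T\log N}+\lambda\log N)$}.

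Our results concern rates rather than running time, and the quantization algorithms take time exponential in $dk$. The bounds for quantization do not cover $d=1$. They leave a factor $\sqrt d$ when $d$ varies, and a further factor $\sqrt{\log(T/k)}$ in the last row.

\section{Preliminaries and Model}\label{pre}

From here on, the constants in $\cO$, $\Omega$ and $\Theta$ are universal. In particular they do not depend on $d$. Logarithms are natural unless a base is shown.

\subsection{Statistical and Online Quantization}

Let $\B$ be the closed unit ball of $\mathbb R^d$, let $d,k\ge2$, and put
\[
\rho=k^{-1/d}.
\]
A \emph{codebook} $C$ is a $k$-tuple of points of $\B$, with repetitions allowed. Points outside $\B$ never help, since they can be projected onto it. The loss at $x\in\B$ is $\ell(C,x)=\dist(x,C)^2\le4$. For a distribution $P$ on $\B$ we write $D(C,P)=\E_{x\sim P}\,\ell(C,x)$ and $D^*(P)=\min_CD(C,P)$.

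In the statistical problem, a rule maps $T$ independent samples from $P$ to a codebook $\hat C$. Its \emph{excess distortion} is $\E D(\hat C,P)-D^*(P)$. In the online problem, an arbitrary sequence $x_1,\dots,x_T\in\B$ is fixed in advance, and the player chooses $C_t$ before seeing $x_t$. The \emph{regret} is
\[
R_T=\sum_{t=1}^T\ell(C_t,x_t)-\min_C\sum_{t=1}^T\ell(C,x_t).
\]
In both problems, $P_T$ denotes the empirical distribution of the $T$ points.

An \emph{$r$-net} of a nonempty set $S\subseteq\B$ is a maximal subset whose pairwise distances exceed $r$. Every point of $S$ is within distance $r$ of the net. Comparing volumes shows that
\begin{equation}\label{net}
\text{an $r$-net has at most }\max\{1,(4/r)^d\}\text{ points.}
\end{equation}
Thus a $4\rho$-net of $\B$ has at most $k$ points, and $D^*(P)\le16\rho^2$ for every $P$.

\subsection{Zero-Delay Coding}

Let $\psi(x,\hat x)\ge0$ be a distortion measure, and fix a source sequence $x_1,\dots,x_T$. In slot $t$ the encoder, who knows $x_1,\dots,x_t$, sends one of $k$ symbols. The decoder outputs $\hat x_t$ using only the symbols received so far. A codebook is now a $k$-tuple of reproduction points. The \emph{redundancy} against a class $\cC$ of codebooks is the supremum, over source sequences, of
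\[
\E\sum_{t=1}^T\psi(x_t,\hat x_t)-\min_{C\in\cC}\sum_{t=1}^T\min_{c\in C}\psi(x_t,c).
\]
Our upper bounds use randomness only at the encoder. Our lower bounds hold even if the two sides share randomness.

Given the past and the randomness, the decoder has at most $k$ possible outputs in slot $t$. These form a codebook chosen before $x_t$ is seen. Hence every lower bound on online regret is also a lower bound on redundancy.

\section{Minimax Regret for Vector Quantization}\label{vq}

Our first algorithm aggregates codebooks along a tree of increasingly fine approximations. This section describes it and states its guarantees. The proofs are in Appendix \ref{vqapp}.

Fix $F\subset\B$ with $|F|\le k/4$, and fix $\gamma\in(0,1]$. Let $\cC_F$ be the class of codebooks whose first $|F|$ entries are the points of $F$. We call the other entries \emph{free}. Put $J=\lceil\log_2(4/\gamma)\rceil$. For $0\le j\le J$ let $G_j$ be a $4\rho2^{-j}$-net of $\B$. For $j\ge1$, assign to each point of $G_j$ a nearest point of $G_{j-1}$ as its parent.

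The leaves of the tree $\cT(F,\gamma)$ are the codebooks in $\cC_F$ whose free entries lie in $G_J$ and are sorted by their ancestors in $G_0$, under a fixed order of $G_0$. The level-$j$ ancestor of a leaf is obtained by replacing each free entry with its ancestor in $G_j$. A root is placed above level $0$.

\begin{algorithm}[H]
\caption{Online Vector Quantization}\label{alg1}
\begin{algorithmic}[1]
\STATE Input: $d,k,T$. Set $\eps=\sqrt{dk/T}$ and $\eta=2^{-18}\eps/\rho^2$.
\STATE If $\eps>1/4$, play a fixed $4\rho$-net of $\B$ in all rounds and stop.
\STATE Let $F$ be a $(4\rho/\sqrt\eps)$-net of $\B$ if $4\rho/\sqrt\eps<2$, and let $F=\emptyset$ otherwise.
\STATE Give weight $1$ to every node of $\cT(F,\eps)$.
\FOR{$t=1$ to $T$}
\STATE Walk down from the root, choosing children with probability proportional to their weights. Play the leaf $C_t$ that is reached.
\STATE Set $f_t(C)=\ell(C,x_t)$ on the leaves. For any other node $u$, let $f_t(u)$ be the expected value of $f_t$ at the end of a walk started from $u$.
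\STATE Multiply the weight of each level-$0$ node $u$ by $1-\eta f_t(u)$.
\STATE For each node $u$ whose parent $w$ has level $j\ge0$, multiply its weight by $1-2^j\eta(f_t(u)-f_t(w))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update at each node is the Prod rule of \cite{CMS07}, whose regret depends on the squared losses of the comparator. Arranging such learners in a tree is the chaining technique of \cite{CL99,GG15}. The pinned set $F$ uses at most an $\eps$ fraction of the codewords, and it caps the loss so that a learning rate of order $\eps/\rho^2$ is admissible. The second-moment bound for optimal codebooks is what makes this large learning rate affordable.

\begin{theorem}\label{online}
For all $d,k\ge2$ and $T\ge1$, Algorithm \ref{alg1} satisfies
\[
\E[R_T]=\cO\big(k^{1/2-2/d}\sqrt{dT}\big).
\]
Conversely, if $T\ge k\ge3$, then every algorithm has $\E[R_T]=\Omega(k^{1/2-2/d}\sqrt T)$ on some sequence.
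\end{theorem}

The same analysis yields a deterministic rule for the statistical problem.

\begin{theorem}\label{stat}
Let $\eps$ and $F$ be as in Algorithm \ref{alg1}. Let $\hat C$ minimize $D(\cdot,P_T)$ over $\cC_F$ if $\eps\le1/4$, and let $\hat C$ be a $4\rho$-net of $\B$ otherwise. Then for every $P$ on $\B$,
\[
\E D(\hat C,P)-D^*(P)=\cO\big(k^{1/2-2/d}\sqrt{d/T}\big).
\]
If $T\ge16dk^{1+4/d}$, then $F=\emptyset$ and $\hat C$ is the ordinary $k$-means solution.
\end{theorem}

Theorem 1 of \cite{BLL98}, rescaled to the unit ball, gives the converse. It states that for $k\ge3$ and $T$ at least a universal constant times $k$, every rule has excess distortion $\Omega(k^{1/2-2/d}/\sqrt T)$ for some $P$. So Theorem \ref{stat} is tight in each fixed dimension.

When $d\le\log k$, the factor $\sqrt d$ is at most $\sqrt{\log k}$. When $d>\log k$, we have $k^{-2/d}\ge e^{-2}$ and can use the bound of \cite{FMN16} instead. The statistical rate is therefore $k^{1/2-2/d}/\sqrt T$ up to logarithmic factors, uniformly in $d\ge2$.

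\section{Regret with Two Cached Experts}\label{cache}

We now consider $N\ge2$ experts with losses $g_t(i)\in[0,1]$, fixed in advance and fully observed after each round. The player holds an ordered pair $(I_t,I'_t)$ of experts and follows $I_t$. Between rounds it may \emph{swap} the two, or \emph{reload} the cache with a new pair. In coding, a swap takes one bit to describe, whereas a reload takes about $2\log_2N$ bits.

The algorithm maintains a distribution $\mu_t$ over experts and an antisymmetric matrix $a_t$ with entries in $[-W,W]$. For such $\mu$ and $a$, define a distribution over ordered pairs by
\[
\sigma[\mu,a](i,j)=\mu(i)\mu(j)\Big(1+\frac{a(i,j)}{2W}\Big).
\]

\begin{algorithm}[H]
\caption{Two Cached Experts}\label{alg2}
\begin{algorithmic}[1]
\STATE Input: $W\ge1$, and independent variables $U_t,U'_t$ uniform on $[0,1]$. Set $\eta=1/(12W)$.
\STATE Let $\mu_1$ be uniform and $a_1=0$. Draw $(I_1,I'_1)\sim\sigma[\mu_1,a_1]$.
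\FOR{$t=1$ to $T$}
\STATE Follow $I_t$ and observe $g_t$. Put $z_t(i,j)=g_t(j)-g_t(i)$.
\STATE Let $a_{t+1}$ be $a_t+z_t$ clipped entrywise to $[-W,W]$, and let $o_t=a_t+z_t-a_{t+1}$.
\STATE Put $v_t(i)=\sum_j\mu_t(j)\big[o_t(i,j)+(g_t(j)^2-g_t(i)^2)/W\big]$ and $\mu_{t+1}(i)=\mu_t(i)(1+\eta v_t(i))$.
\STATE With $(i,j)=(I_t,I'_t)$, swap if $U_t<(a_t(i,j)-a_{t+1}(i,j))/(2W+a_t(i,j))$.
\STATE If $U'_t<1-(1+\eta v_t(i))(1+\eta v_t(j))$, reload with a pair drawn proportionally to $\big(\sigma[\mu_{t+1},a_{t+1}]-\sigma[\mu_t,a_{t+1}]\big)_+$.
\STATE Call the resulting pair $(I_{t+1},I'_{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The entry $a_t(i,j)$ records the recent lead of $i$ over $j$. Fluctuations of this lead within $[-W,W]$ are handled by swaps alone. Apart from a second-order correction, $\mu_t$ responds only to the overflow $o_t$. When a lead overflows, the player already favors the better member of that pair, and so gains relative to the average under $\mu_t$. This gain pays for the reloads.

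Line 8 is a keep-or-resample step that preserves a prescribed marginal law, as in \cite{GVW10,AHM13}. A gain from comparing two samples also appears in \cite{BGIKM23}, where a hint reveals the better one in advance. No hint is available here.

\begin{theorem}\label{cachethm}
Let $Q$ be the number of reloads in Algorithm \ref{alg2}. For every expert $i$,
\[
\E\Big[\sum_{t=1}^Tg_t(I_t)+WQ\Big]\le\sum_{t=1}^Tg_t(i)+\frac{4}{3W}\sum_{t=1}^Tg_t(i)^2+14W\log N .
\]
Moreover, round $t$ has a swap only if $U_t<g_t(I_t)/W$, and a reload only if $U'_t<1/W$.
\end{theorem}

The proof is in Appendix \ref{cacheapp}. If swaps cost $1$ and reloads cost $\lambda\ge1$, then taking $W=\max\{\lambda,\sqrt{T/\log N}\}$ bounds the expected sum of regret and costs by $\cO(\sqrt{T\log N}+\lambda\log N)$.

\section{Application to Zero-Delay Coding}\label{code}

The encoder runs Algorithm \ref{alg2} with codebooks as experts, and the decoder stores the cached pair. For finite classes this is optimal in all three parameters.

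\begin{theorem}\label{finite}
Let $k,N\ge2$ and $T\ge1$. For every distortion measure with values in $[0,1]$ and every class of $N$ codebooks, some zero-delay scheme has redundancy
\[
\cO\Big(\min\Big\{T,\ \sqrt{T\log N}+\frac{\log^2N}{\log k}\Big\}\Big).
\]
For some such distortion measure and some class of at most $N$ codebooks, every scheme has redundancy of at least this order.
\end{theorem}

The second term is specific to coding. The source can force the decoder to be told of order $\log N$ different codebooks, and each takes about $\log N/\log k$ slots to describe.

For vector quantizers, Theorem \ref{finite} alone is too weak. A slot spent on a message costs a constant, while the typical distortion is only $\rho^2$. We therefore send messages in slots that still quantize the source coarsely. A further difficulty is that a point far from the active codebook is especially likely to trigger a swap. We signal such a swap with a temporary codeword placed near that point, so that sending the signal does not increase the distortion.

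\begin{theorem}\label{zvq}
Let $d\ge2$ and $T\ge k\ge8$, and put $H=dk\log(2T/k)$. For squared error on $\B$, some zero-delay scheme has redundancy
\[
\cO\big(k^{-2/d}(\sqrt{TH}+H^2)\big)
\]
against the class of all codebooks. For $T\ge H^3$ this is $\cO\big(k^{1/2-2/d}\sqrt{dT\log(2T/k)}\big)$. Every scheme has redundancy $\Omega(k^{1/2-2/d}\sqrt T)$.
\end{theorem}

Both theorems are proved in Appendix \ref{codeapp}.

\begin{thebibliography}{BGIKM23}\small
\bibitem[AHM13]{AHM13} O. Anava, E. Hazan, and S. Mannor. Online convex optimization against adversaries with memory and application to statistical arbitrage. arXiv:1302.6937, 2013.
\bibitem[AT18]{AT18} J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In \emph{COLT}, 2018.
\bibitem[BGIKM23]{BGIKM23} A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In \emph{ITCS}, 2023.
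\bibitem[BLL98]{BLL98} P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inform. Theory}, 44(5), 1998.
\bibitem[CGKR21]{CGKR21} V. Cohen-Addad, B. Guedj, V. Kanade, and G. Rom. Online $k$-means clustering. In \emph{AISTATS}, 2021.
\bibitem[CL99]{CL99} N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Ann. Statist.}, 27(6), 1999.
\bibitem[CMS07]{CMS07} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[FMN16]{FMN16} C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.}, 29(4), 2016.
\bibitem[GG15]{GG15} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
\bibitem[GLP08]{GLP08} S. Graf, H. Luschgy, and G. Pag\`es. Distortion mismatch in the quantization of probability measures. \emph{ESAIM Probab. Stat.}, 12, 2008.
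\bibitem[GN14]{GN14} A. Gy\"orgy and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. \emph{IEEE Trans. Inform. Theory}, 60(5), 2014.
\bibitem[GVW10]{GVW10} S. Geulen, B. V\"ocking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.
\bibitem[LL01]{LL01} T. Linder and G. Lugosi. A zero-delay sequential scheme for lossy coding of individual sequences. \emph{IEEE Trans. Inform. Theory}, 47(6), 2001.
\bibitem[LN23]{LN23} G. Lugosi and G. Neu. Online-to-PAC conversions: generalization bounds via regret analysis. Preprint, 2023.
\bibitem[New91]{New91} I. Newman. Private vs.\ common random bits in communication complexity. \emph{Inform. Process. Lett.}, 39(2), 1991.
\bibitem[WM02]{WM02} T. Weissman and N. Merhav. On limited-delay lossy coding and filtering of individual sequences. \emph{IEEE Trans. Inform. Theory}, 48(3), 2002.
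\end{thebibliography}

\appendix

\section{Complete Analysis for Section \ref{vq}}\label{vqapp}

We first collect three elementary inequalities. We then prove the geometric lemmas, analyze the tree, and derive the two theorems.

\subsection{Background}

\emph{The Prod bound} \cite{CMS07}. Start with $n$ unit weights. In round $t$, let $q_t$ be the normalized weights, and then multiply weight $u$ by $1-\eta z_t(u)$, where $\eta|z_t(u)|\le1/2$. For every $u$,
\begin{equation}\label{prod}
\sum_t\E_{q_t}z_t-\sum_tz_t(u)\le\frac{\log n}{\eta}+\eta\sum_tz_t(u)^2 .
\end{equation}
Indeed, the logarithm of the final total weight is at most $\log n-\eta\sum_t\E_{q_t}z_t$. It is also at least $\sum_t\log(1-\eta z_t(u))$, and $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$.

\emph{Perturbing a codebook.} Suppose the entries of $C$ and $C'$ can be matched within distance $s\rho$, where $s\le16$. Then
\begin{equation}\label{pert}
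|\ell(C',x)-\ell(C,x)|\le s\rho\big(2\sqrt{\ell(C,x)}+s\rho\big)\le s\big(\ell(C,x)+17\rho^2\big).
\end{equation}

\emph{A moment bound.} Let $Z$ be a sum of independent symmetric $\{-1,0,1\}$-valued variables, with $v=\E Z^2\ge1$. Then $\E Z^4\le v+3v^2\le4v^2$, so H\"older's inequality gives
\begin{equation}\label{mom}
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt v/2 .
\end{equation}

\subsection{The Second Moment of an Optimal Codebook}

We compare the cost of deleting a codeword with the gain from inserting one. Graf, Luschgy and Pag\`es \cite{GLP08} use the gain from an inserted codeword to control higher moments for a fixed distribution as $k\to\infty$. We need a bound that is uniform over distributions, since we apply it to empirical ones.

\begin{lemma}\label{spare}
Every codebook $C$ has a set of at least $k/2$ \emph{spare} indices with the following property. Let $A$ be a nonempty set of spare indices, and obtain $C'$ by deleting a uniformly random $s$-element subset of $A$. Then for every $x\in\B$,
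\[
\E\,\ell(C',x)\le\ell(C,x)+\frac{s}{|A|}\big(\ell(C,x)+72\rho^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{net}, a $6\rho$-net of the entries of $C$ has at most $\max\{1,4k/9\}\le k/2$ points. Keep one index for each net point, and call the other indices spare. Fix a nearest entry to $x$. It is deleted with probability at most $s/|A|$. In that case the net still gives loss at most $(\sqrt{\ell(C,x)}+6\rho)^2\le2\ell(C,x)+72\rho^2$.
\end{proof}

\begin{lemma}\label{holes}
For every codebook $C$ there are finitely many points $y_i\in\B$, called its \emph{holes}, with the following properties, where $\delta_i=\dist(y_i,C)$.
\begin{enumerate}
\item[(a)] If $x\in\B$ and $\dist(x,C)\ge8\rho$, then some $i$ has $\|x-y_i\|<\delta_i/3$ and $\dist(x,C)\le\delta_i$.
\item[(b)] $\sum_i\delta_i^2\le64k\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the compact set $\{x\in\B:\dist(x,C)\ge8\rho\}$. While it is nonempty, choose a point $y_i$ in it that is farthest from $C$, and remove the open ball of radius $\delta_i/3$ around $y_i$.

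The $\delta_i$ are nonincreasing and lie in $[8\rho,2]$. For $j<i$ we have $\|y_i-y_j\|\ge\delta_j/3\ge(\delta_i+\delta_j)/6$. So the open balls of radius $\delta_i/6$ around the $y_i$ are disjoint. They lie in $\frac43\B$, and comparing volumes gives $\sum_i(\delta_i/8)^d\le1$. In particular the process stops. Since $d\ge2$ and $\delta_i/8\ge\rho$,
\[
\sum_i(\delta_i/8)^2\le\rho^{2-d}\sum_i(\delta_i/8)^d\le k\rho^2 ,
\]
which is (b). For (a), take the step $i$ at which $x$ is removed.
\end{proof}

\begin{lemma}\label{second}
Let $P$ be any distribution on $\B$, let $|F|\le k/4$, and let $C$ minimize $D(\cdot,P)$ over $\cC_F$. Then
\[
D(C,P)\le D^*(P)+176\rho^2|F|/k\le60\rho^2
\qquad\text{and}\qquad
\E_{x\sim P}\,\ell(C,x)^2\le2^{17}\rho^4 .
\]
\end{lemma}

\begin{proof}
Take an unconstrained optimal codebook, and replace $|F|$ random spare entries by the points of $F$. After reordering, the result lies in $\cC_F$. By Lemma \ref{spare}, its expected distortion is at most $D^*(P)+\frac{2|F|}k(16+72)\rho^2$. This proves the first claim.

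For the second claim, fix a hole $y_i$ of $C$, and let $B_i$ be the open ball of radius $\delta_i/3$ around it. At least $k/4$ indices of $C$ are both spare and free. Replace the entry at a uniformly random one of them by $y_i$. The result lies in $\cC_F$.

On $B_i$, the loss falls from at least $4\delta_i^2/9$ to at most $\delta_i^2/9$. At any other point $x$, it rises in expectation by at most $\frac4k(\ell(C,x)+72\rho^2)$. Optimality of $C$ therefore gives
\[
P(B_i)\,\delta_i^2/3\le\tfrac4k(60+72)\rho^2,
\qquad\text{that is,}\qquad P(B_i)\,\delta_i^2\le1584\rho^2/k .
\]
Both parts of Lemma \ref{holes} now yield
\[
\E_{x\sim P}\,\ell(C,x)^2\le(8\rho)^4+\sum_iP(B_i)\,\delta_i^4\le(4096+1584\cdot64)\rho^4\le2^{17}\rho^4 .\qedhere
\]
\end{proof}

\subsection{Analysis of the Tree}

\begin{lemma}\label{tree}
Suppose $|F|\le\min\{\gamma,1/4\}\,k$. The tree $\cT(F,\gamma)$ has the following properties.
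\begin{enumerate}
\item[(a)] Every node has at most $5^{dk}$ children.
\item[(b)] Two leaves below the same level-$j$ node are entrywise within distance $16\rho2^{-j}$.
\item[(c)] For any $P$ and any minimizer $C^\circ$ of $D(\cdot,P)$ over $\cC_F$, some leaf $C$ can be matched to $C^\circ$ within distance $\gamma\rho$. It satisfies
\[
D(C,P)\le D^*(P)+\cO(\gamma\rho^2)\qquad\text{and}\qquad\E_{x\sim P}\,\ell(C,x)^2=\cO(\rho^4).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_j=4\rho2^{-j}$. A level-$0$ node is a multiset of $k-|F|$ points of $G_0$, and $|G_0|\le k$. So there are at most $4^k$ such nodes. The children of a point of $G_{j-1}$ are $r_j$-separated and lie within $2r_j$ of it, so there are at most $5^d$ of them. This gives (a).

Each entry of a leaf is within $\sum_{i\ge j}r_i\le2r_j$ of its level-$j$ ancestor, which gives (b).

For (c), round the free entries of $C^\circ$ to $G_J$ and sort them. Since $r_J\le\gamma\rho$, inequality \eqref{pert} gives $\ell(C,x)\le\ell(C^\circ,x)+\gamma(\ell(C^\circ,x)+17\rho^2)$. Now apply Lemma \ref{second}.
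\end{proof}

We state the regret bound of the tree for signed losses, because Theorem \ref{stat} needs them.

\begin{lemma}\label{chain}
Run the weight updates of Algorithm \ref{alg1} with arbitrary real functions $f_t$ on the leaves. Let $p_t$ be the distribution of the leaf reached in round $t$. Suppose there are functions $b_t$ such that, for every leaf $C$,
\begin{enumerate}
\item[(i)] $|f_t(C)|\le b_t(C)\le1/(2\eta)$;
\item[(ii)] $|f_t(C')-f_t(C)|\le2^{-j}b_t(C)$ whenever $C'$ and $C$ are leaves below the same level-$j$ node.
\end{enumerate}
Then for every leaf $C$,
\[
\sum_t\E_{p_t}f_t-\sum_tf_t(C)\le\frac{5dk}\eta+12\eta\sum_tb_t(C)^2 .
\]
\end{lemma}

\begin{proof}
Let $u_0,\dots,u_J=C$ be the path to $C$, and put $K=dk\log5/\eta+4\eta\sum_tb_t(C)^2$.

At the root, apply \eqref{prod} with $z_t(u)=f_t(u)$, which (i) permits. By (i) and (ii) we have $|f_t(u_0)|\le2b_t(C)$. Hence $\sum_t(\E_{p_t}f_t-f_t(u_0))\le K$.

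At $u_j$, apply \eqref{prod} with rate $2^j\eta$ and $z_t(u)=f_t(u)-f_t(u_j)$. This function has mean zero under the weights of the children. Both $f_t(u)$ and $f_t(u_j)$ are averages over leaves below $u_j$. So (i) and (ii) give $|z_t(u)|\le2^{-j}/(2\eta)$, and also $|z_t(u)|\le2\cdot2^{-j}b_t(C)$. Hence $\sum_t(f_t(u_j)-f_t(u_{j+1}))\le2^{-j}K$.

These bounds sum to at most $3K$, and $3\log5<5$.
\end{proof}

\subsection{Proofs of the Theorems}

If $\eps>1/4$, the fixed net has loss at most $16\rho^2\le64\eps\rho^2$ everywhere, which proves both upper bounds. So assume $\eps\le1/4$. By \eqref{net} we have $|F|\le k\eps^{d/2}\le\eps k$, so Lemma \ref{tree} applies with $\gamma=\eps$. The choice of $F$ also ensures that
\begin{equation}\label{cap}
\ell(C,x)\le16\rho^2/\eps\qquad\text{for all }C\in\cC_F,\ x\in\B .
\end{equation}
Define $b(C,x)=16(\ell(C,x)+17\rho^2)$. By \eqref{cap}, it is at most $528\rho^2/\eps$ on $\cC_F$.

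\begin{proof}[Proof of the upper bound in Theorem \ref{online}]
Take $b_t=b(\cdot,x_t)$ in Lemma \ref{chain}. Condition (i) holds by the choice of $\eta$. Condition (ii) follows from \eqref{pert} and Lemma \ref{tree}(b). Let $C$ be the leaf that Lemma \ref{tree}(c) provides for $P_T$. Then $\sum_tb_t(C)^2=\cO(T\rho^4)$, and
\[
\E[R_T]\le\cO(\eps T\rho^2)+\frac{5dk}{\eta}+\cO(\eta T\rho^4)=\cO(\eps T\rho^2)=\cO\big(\rho^2\sqrt{dkT}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
We run the online algorithm on centered losses, only for the purpose of analysis, as in \cite{LN23}. Let $X_1,\dots,X_T$ be the sample, and put
\[
f_t(C)=\ell(C,X_t)-D(C,P),\qquad b_t(C)=b(C,X_t)+\E_{x\sim P}\,b(C,x).
\]
Conditions (i) and (ii) hold as before. Since $p_t$ depends only on earlier samples, $\E[\E_{p_t}f_t]=0$.

Let $C$ be the random leaf that Lemma \ref{tree}(c) provides for $P_T$ and $\hat C$. Lemma \ref{chain} holds for all leaves on every sample, so
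\[
\E[D(C,P)-D(C,P_T)]\le\frac{5dk}{\eta T}+12\eta\,\E\Big[\frac1T\sum_tb_t(C)^2\Big].
\]
Put $\Delta=D(C,P)-D^*(P)$. By \eqref{cap} it lies in $[0,16\rho^2/\eps]$. We have
\[
b_t(C)=16\Delta+b(C,X_t)+16\big(D^*(P)+17\rho^2\big),
\]
so Lemma \ref{tree}(c) gives $\frac1T\sum_tb_t(C)^2\le512\Delta^2+\cO(\rho^4)$. The choice of $\eta$ gives $12\eta\cdot512\Delta^2\le\Delta/2$. Also,
\[
\E D(C,P_T)\le\E D^*(P_T)+\cO(\eps\rho^2)\le D^*(P)+\cO(\eps\rho^2).
\]
Combining these bounds gives $\E\Delta\le\E\Delta/2+\cO(\eps\rho^2)$, and so $\E\Delta=\cO(\eps\rho^2)$. Finally, \eqref{pert} gives $D(\hat C,P)\le D(C,P)+\eps(D(C,P)+17\rho^2)$. Hence the excess distortion of $\hat C$ is also $\cO(\eps\rho^2)$.

If $T\ge16dk^{1+4/d}$, then $\eps\le\rho^2/4$, so $F=\emptyset$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{online}]
We use the configuration of close pairs from \cite{BLL98}. Let $h=\lfloor k/3\rfloor$, $m=k-h\ge2h$ and $\delta=\rho/12$. A $\rho/2$-net of $\frac12\B$ has at least $k$ points, by volume. Choose $m$ of them, $s_1,\dots,s_m$, and a unit vector $e$. Draw the $x_t$ independently and uniformly from the $2m$ points $s_i\pm\delta e$.

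The open balls of radius $3\delta$ around the sites $s_i$ are disjoint. Suppose a codebook has $n_i$ entries in the $i$th ball. Its average loss on $s_i\pm\delta e$ is at least $4\delta^2$ if $n_i=0$, and at least $\delta^2$ if $n_i=1$. In all cases it is at least $(2-n_i)\delta^2$. Since $\sum_in_i\le k=m+h$, every player has expected total loss at least $\delta^2T(1-h/m)$.

In hindsight, form $h$ disjoint couples of sites. In each couple, place codewords at both points of the more frequently visited site. Place one codeword at every other site $s_i$. This uses $k$ codewords. Its expected loss is at most $\delta^2\big(T(1-h/m)-\frac h2\E|Z|\big)$, where $Z$ is the difference between the visit counts of two sites. As $\E Z^2=2T/m\ge1$, inequality \eqref{mom} shows that the expected regret is at least $\frac14\delta^2h\sqrt{2T/m}=\Omega(\rho^2\sqrt{kT})$.
\end{proof}

\section{Complete Analysis for Section \ref{cache}}\label{cacheapp}

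The quantities $\mu_t,a_t,o_t,v_t$ depend only on the losses, so they are deterministic. The matrices $z_t,a_t,o_t$ are antisymmetric. Entrywise, both $o_t$ and $a_{t+1}-a_t$ lie between $0$ and $z_t$. It follows that $\sum_i\mu_t(i)v_t(i)=0$ and
\begin{equation}\label{vbound}
|v_t(i)|\le2\sum_j\mu_t(j)\max\{g_t(i),g_t(j)\}\le2 .
\end{equation}
Thus each $\mu_t$ is a probability distribution with full support.

Write $\E_t$ for expectation over $(i,j)\sim\mu_t\otimes\mu_t$, and define
\[
A_t=\E_t|o_t(i,j)|,\qquad S_t=\frac1W\,\E_t\,g_t(i)^2,\qquad V_t=\|\mu_{t+1}-\mu_t\|_1 .
\]
Let $A,S,V$ be their sums over $t\le T$. The definition of $v_t$ gives
\begin{equation}\label{move}
V\le\eta(A+2S).
\end{equation}
The total variation distance between $\mu_t\otimes\mu_t$ and $\mu_{t+1}\otimes\mu_{t+1}$ is at most $V_t$.

\begin{lemma}\label{law}
For every $t$, the pair $(I_t,I'_t)$ has law $\sigma[\mu_t,a_t]$. Moreover, $\E Q\le V$. The threshold in line 7 is at most $g_t(I_t)/W$, and the threshold in line 8 is at most $1/W$.
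\end{lemma}

\begin{proof}
In line 7, the numerator is at most $(g_t(i)-g_t(j))_+$ and the denominator is at least $W$. By \eqref{vbound}, the threshold in line 8 is at most $1-(1-2\eta)^2\le4\eta\le1/W$.

We prove the claim about the law by induction. Consider $i\ne j$, ordered so that $a_{t+1}(i,j)\le a_t(i,j)$. Line 7 moves mass $\mu_t(i)\mu_t(j)(a_t(i,j)-a_{t+1}(i,j))/(2W)$ from $(i,j)$ to $(j,i)$, and none in the other direction. The law after line 7 is therefore $\sigma'=\sigma[\mu_t,a_{t+1}]$.

Let $\sigma''=\sigma[\mu_{t+1},a_{t+1}]$. Its ratio to $\sigma'$ at $(i,j)$ is $r(i,j)=(1+\eta v_t(i))(1+\eta v_t(j))$, which is symmetric. Line 8 keeps mass $\min\{\sigma',\sigma''\}$ and redistributes the remainder as $(\sigma''-\sigma')_+$. The result is $\sigma''$.

The reload probability is $\E_{\sigma'}(1-r)_+$. Since $r$ is symmetric and $a_{t+1}$ is antisymmetric, this equals $\E_t(1-r)_+$. That is the total variation distance between the two product measures, so it is at most $V_t$.
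\end{proof}

\begin{lemma}\label{gain}
$\displaystyle\E\sum_tg_t(I_t)\le\sum_t\mu_t\cdot g_t-\frac A4+\frac S4+\frac{WV}8$.
\end{lemma}

\begin{proof}
By Lemma \ref{law} and antisymmetry,
\[
\E\,g_t(I_t)=\mu_t\cdot g_t+\frac1{2W}\E_t[g_t(i)a_t(i,j)]=\mu_t\cdot g_t-\frac1{4W}\E_t[a_tz_t].
\]
Entrywise we have $a_{t+1}o_t=W|o_t|$. Squaring the identity $a_t+z_t=a_{t+1}+o_t$ thus gives
\[
2a_tz_t\ge a_{t+1}^2-a_t^2+2W|o_t|-z_t^2 .
\]
Here $\E_tz_t^2\le2WS_t$. Since $a_1=0$ and $0\le a_{t+1}^2\le W^2$,
\[
\sum_t\E_t[a_{t+1}^2-a_t^2]=\E_{T+1}a_{T+1}^2+\sum_t\big(\E_ta_{t+1}^2-\E_{t+1}a_{t+1}^2\big)\ge-W^2V .
\]
Hence $2\sum_t\E_t[a_tz_t]\ge2WA-2WS-W^2V$. Dividing by $8W$ proves the lemma.
\end{proof}

\begin{lemma}\label{comp}
For every expert $i$,
\[
\sum_t\big(\mu_t\cdot g_t-g_t(i)\big)\le W+12W\log N+\frac4{3W}\sum_tg_t(i)^2-\frac{2S}3+WV .
\]
\end{lemma}

\begin{proof}
Average the identity $z_t(i,j)=a_{t+1}(i,j)-a_t(i,j)+o_t(i,j)$ over $j\sim\mu_t$. This gives
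\[
\mu_t\cdot g_t-g_t(i)=\mu_t\cdot\big(a_{t+1}(i,\cdot)-a_t(i,\cdot)\big)+v_t(i)-S_t+\frac{g_t(i)^2}W .
\]
The first term on the right sums to
\[
\mu_{T+1}\cdot a_{T+1}(i,\cdot)+\sum_t(\mu_t-\mu_{t+1})\cdot a_{t+1}(i,\cdot)\le W+WV .
\]
For the second term, we have
\[
\log N\ge\log\frac{\mu_{T+1}(i)}{\mu_1(i)}\ge\eta\sum_tv_t(i)-\eta^2\sum_tv_t(i)^2 .
\]
By \eqref{vbound} and Jensen's inequality, $v_t(i)^2\le4(g_t(i)^2+WS_t)$. Therefore
\[
\sum_tv_t(i)\le12W\log N+\frac1{3W}\sum_tg_t(i)^2+\frac S3 .
\]
Adding the terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cachethm}]
Add Lemmas \ref{gain} and \ref{comp} and the inequality $W\E Q\le WV$. By \eqref{move}, the terms involving $A,S,V$ total
\[
-\frac A4-\frac{5S}{12}+\frac{17}8WV\le-\frac A4-\frac{5S}{12}+\frac{17}{96}(A+2S)\le0 .
\]
Also $1+12\log N\le14\log N$. The claims about $U_t$ and $U'_t$ are part of Lemma \ref{law}.
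\end{proof}

\section{Complete Analysis for Section \ref{code}}\label{codeapp}

We describe both schemes with shared randomness, which includes $U_t$, $U'_t$ and the initial pair. Appendix \ref{private} then removes the sharing.

\subsection{Finite Classes: the Upper Bound}\label{finup}

Every scheme has redundancy at most $T$, so we may assume $\log N\le T$. Let $g_t(i)$ be the distortion of the $i$th codebook on $x_t$. A pair of codebooks can be described by $B=\lceil2\log N/\log k\rceil$ channel symbols. The encoder runs Algorithm \ref{alg2} with $W=\max\{B,\sqrt{T/\log N}\}$.

Call round $t$ \emph{marked} if $\min\{U_t,U'_t\}<1/W$. Both sides know the marked rounds, and the pair changes in no other round. In a marked round, the encoder appends a message to a queue. The message has two symbols, which say whether a swap and a reload occurred. If a reload occurred, they are followed by $B$ symbols describing the new pair.

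In slot $t$, after any appending, the encoder sends the first symbol of the queue if there is one. Otherwise it sends the index of the best codeword for $x_t$ in codebook $I_t$.

The decoder learns the length of each message from its first two symbols. It therefore always knows whether the queue is empty. If the queue is empty, the decoder knows $I_t$ and attains distortion $g_t(I_t)$. Each other slot has distortion at most $1$, and the expected number of these slots is at most $4T/W+B\,\E Q$. Since $B\le W$, Theorem \ref{cachethm} bounds the redundancy by
\[
\frac{4T}W+\frac{4T}{3W}+14W\log N=\cO\Big(\sqrt{T\log N}+\frac{\log^2N}{\log k}\Big).
\]

\subsection{Finite Classes: the Lower Bound}

We give one random source for each term. The larger of the two bounds proves the claim. By conditioning on the randomness of the scheme, we may assume that the scheme is deterministic.

\paragraph{The term $\min\{T,\sqrt{T\log N}\}$.}
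Let $n=\min\{T,\lfloor\log_2N\rfloor\}$. Source symbols are triples $(s,b,\xi)\in[k]\times[n]\times\{0,1\}$. Reproduction points are pairs $(s',w)\in[k]\times\{0,1\}^n$. The distortion is $0$ if $s'=s$ and $w_b=\xi$, and is $1$ otherwise. The class consists of the $2^n$ codebooks $[k]\times\{w\}$.

Split time into $n$ blocks, each of length at least $\lfloor T/n\rfloor$. Let $b$ be the index of the current block, and draw $s$ and $\xi$ uniformly and independently in each slot. Each of the decoder's at most $k$ possible outputs has zero distortion with probability $1/(2k)$. So the expected total distortion is at least $T/2$.

The best $w$ takes the majority value of $\xi$ in each block. By \eqref{mom}, its expected distortion is at most $T/2-\frac n4\sqrt{\lfloor T/n\rfloor}$. The redundancy is thus $\Omega(\sqrt{nT})$.

\paragraph{The term $\min\{T,\log^2N/\log k\}$.}
Put $L=\log_2N$ and $R=\log_2k$. We may assume that $T\ge L$ and that $L/R$ exceeds a large universal constant, since otherwise the previous bound suffices. Source symbols are subsets of $[N]$, and reproduction points are elements of $[N]$. The distortion is $0$ if the element belongs to the subset, and $1$ otherwise. The $i$th codebook consists of $k$ copies of $i$.

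There are $m=\lfloor L/4\rfloor$ phases, each of length $\tau=\lfloor\min\{T/m,L/(64R)\}\rfloor\ge1$. Put $T'=m\tau$, and note that $T'=\Omega(\min\{T,L^2/R\})$. The source emits a set $Y_p$ throughout phase $p$, and emits $[N]$ after time $T'$. The set $Y_1$ contains each element independently with probability $N^{-1/2}$. The set $Y_{p+1}$ keeps each element of $Y_p$ independently with probability $1/2$.

Each element lies in $Y_m$ with probability at least $N^{-3/4}$. So the best codebook has expected distortion at most $T'\exp(-N^{1/4})\le T'/8$.

Say that $i$ is \emph{discovered} in phase $p$ if $p$ is the first phase in which the decoder outputs $i$ while $i\in Y_p$. Let $K$ be the number of discovered elements. All of them lie in $Y_1$. Each of the $k^{T'}$ possible transcripts determines a fixed list of $T'$ outputs. A union bound, together with $T'\le L^2\le N^{1/4}$, gives
\[
\Pr(K\ge s)\le k^{T'}\binom{T'}sN^{-s/2}\le2^{RT'-sL/4}.
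\]
Hence $\E K\le4RT'/L+2\le m/16+2\le m/8$.

Whether $i$ is discovered in phase $p$ is determined by $Y_1,\dots,Y_p$. Given that it is, the expected number of phases $p'\ge p$ with $i\in Y_{p'}$ is at most $2$. A phase can contain a slot of zero distortion only if its set contains an element discovered in that phase or earlier. The expected number of such phases is thus at most $2\E K\le m/4$.

The scheme therefore has expected distortion at least $3T'/4$, and redundancy at least $T'/2$. This proves the lower bound of Theorem \ref{finite}.

\subsection{All Vector Quantizers}\label{vqup}

The lower bound of Theorem \ref{zvq} follows from Theorem \ref{online} and the observation that ends Section \ref{pre}. We turn to the upper bound.

\paragraph{The learner.}
Take as experts the $N$ leaves of $\cT(\emptyset,\sqrt{k/T})$, with losses $g_t(C)=\ell(C,x_t)/4$. By Lemma \ref{tree}(a), $\log N=\cO(H)$. Put
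\[
B=\lceil2\log_2N\rceil,\qquad W=\rho^2\max\{48B,\ k,\ \sqrt{T/H}\},\qquad\Lambda=\rho^2\big(\sqrt{TH}+H^2\big).
\]
Since $d\ge2$, we have $W\ge k\rho^2\ge1$. Let $C_t$ be the active codebook of Algorithm \ref{alg2}, and let $L^*=TD^*(P_T)\le16T\rho^2$. Apply Theorem \ref{cachethm} to the leaf given by Lemma \ref{tree}(c). This yields
\begin{equation}\label{learner}
\E\Big[\sum_t\ell(C_t,x_t)+4WQ\Big]\le L^*+\cO\Big(\rho^2\sqrt{kT}+\frac{T\rho^4}W+WH\Big)=L^*+\cO(\Lambda).
\end{equation}

\paragraph{The protocol.}
Both sides fix the spare indices and the holes of every leaf in advance. Put $\theta_t=4WU_t$. A swap in round $t$ requires $\ell(C_t,x_t)>\theta_t$. Round $t$ has the following \emph{escape symbols}:
\begin{itemize}
\item one for each hole $y_i$ of $C_t$ with $\delta_i^2>\theta_t$, meaning ``swap without reload, and output $y_i$'';
\item one more if $U'_t<1/W$, meaning ``reload, and output the origin''.
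\end{itemize}
Let $e_t$ be their number. Slot $t$ is a \emph{control slot} if one of the following holds:
\begin{enumerate}
\item[(1)] a reload occurred in one of the rounds $t-B,\dots,t-1$;
\item[(2)] $\theta_t\le64\rho^2$ or $e_t>k/2$.
\end{enumerate}

In a control slot, $x_t$ is quantized with a fixed $12\rho$-net of $\B$, at distortion at most $144\rho^2$. By \eqref{net} this net has at most $k/8$ points, so the channel symbol can carry three more bits. Two of them report whether round $t$ has a swap and whether it has a reload. In case (1), the third is the next bit of the description of the pair drawn at the latest earlier reload.

In any other slot, the escape symbols take the place of $e_t$ spare indices of $C_t$, chosen uniformly with shared randomness. The encoder then acts as follows.
\begin{itemize}
\item If round $t$ has a reload, it sends the reload symbol. This symbol is available because $U'_t<1/W$. The distortion is at most $1$.
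\item If round $t$ has a swap and no reload, then $\ell(C_t,x_t)>\theta_t>64\rho^2$. Lemma \ref{holes}(a) gives a hole with $\|x_t-y_i\|<\delta_i/3$ and $\delta_i^2>\theta_t$, and the encoder sends its symbol. The distortion is at most $\delta_i^2/9\le\ell(C_t,x_t)$.
\item Otherwise it sends the index of the nearest remaining codeword.
\end{itemize}

By induction on $t$, the decoder can follow this protocol. Every slot tells it whether a reload occurred and, if not, whether a swap occurred. So it recognizes case (1). When (1) fails, it knows the last loaded pair in full, as well as all later swaps. It then knows $C_t$, so it can test (2) and construct the escape symbols.

\paragraph{The distortion.}
The variables $U_t,U'_t$ are independent of $C_t$. By Lemma \ref{holes}(b) and $k\rho^2\ge1$,
\[
\E[e_t\mid C_t]\le\frac{\sum_i\delta_i^2}{4W}+\frac1W\le\frac{17k\rho^2}W .
\]
The distortion of the scheme can exceed $\sum_t\ell(C_t,x_t)$ in three ways.

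First, each reload costs at most $1$ for its symbol, and $144B\rho^2$ for the control slots that follow it. The sum is at most $4W$.

Second, by Markov's inequality, case (2) has probability at most $(16+34)\rho^2/W$ in each round. These slots cost $\cO(T\rho^4/W)$ in expectation.

Third, escape symbols displace codewords. By Lemma \ref{spare}, the expected cost of this in round $t$, given $C_t$, is at most $\frac{34\rho^2}W(\ell(C_t,x_t)+72\rho^2)$.

Together with \eqref{learner}, these estimates bound the expected total distortion by
\[
\Big(1+\frac{34\rho^2}W\Big)\big(L^*+\cO(\Lambda)\big)+\cO\Big(\frac{T\rho^4}W\Big)=L^*+\cO(\Lambda).
\]
The last step uses $\rho^2\le W$, $L^*\le16T\rho^2$ and $T\rho^4/W\le\rho^2\sqrt{TH}$.

\subsection{Removing the Shared Randomness}\label{private}

We use Newman's argument \cite{New91}. Let $\omega$ denote all the randomness of a scheme. Suppose $\Phi(\xi,\omega)\in[0,M]$ is defined for inputs $\xi$ in a finite set $\Xi$. By Hoeffding's inequality and a union bound, there are $n=\lceil(M/\delta)^2\log(2|\Xi|)\rceil$ values $\omega_1,\dots,\omega_n$ such that
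\[
\frac1n\sum_{s=1}^n\Phi(\xi,\omega_s)\le\E_\omega\Phi(\xi,\omega)+\delta\qquad\text{for all }\xi\in\Xi .
\]
The encoder draws $s\in[n]$ privately and sends it in the first $\lceil\log_2n\rceil$ slots. Both sides then run the scheme with $\omega_s$ on the rest of the sequence. The bounds above remain valid for this shorter sequence with the same parameters, and its optimal distortion is no larger.

In Appendix \ref{finup}, round the losses $g_t(i)$ up to multiples of $1/T$. This adds at most $1$ to the loss of the comparator. Let $\xi$ be the rounded loss table, so that $|\Xi|\le(T+1)^{NT}$. Let $\Phi$ be $\sum_tg_t(I_t)$ plus the number of slots used by the queue, which bounds the distortion. With $M=2T$ and $\delta=1$, the added cost is $\cO(\log(NT))$. This is $\cO(\sqrt{T\log N})$ because $\log N\le T$.

In Appendix \ref{vqup}, first round each $x_t$ to a $(\rho^2/T)$-net of $\B$. This changes the total distortion of any sequence of outputs in $\B$ by at most $4\rho^2$. Let $\xi$ be the rounded sequence, so that $|\Xi|\le(4kT)^{dT}$, and let $\Phi$ be the total distortion on it. With $M=4T$ and $\delta=\rho^2$, we get $\log n=\cO(\log(dkT))=\cO(H)$. The bits of $s$ are sent in control slots, at total cost $\cO(\rho^2H)$.

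This completes the proofs of Theorems \ref{finite} and \ref{zvq}.

\end{document}
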